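# A Short Proof of the Error Bound for the Linear Functional Strategy with Multiple Kernels

Claude

*Autonomous unpublished manuscript*

The linear functional strategy merges predictors trained with several kernels by solving one small linear system. Pereverzyev and Tkachenko showed that, for $m$ examples and with confidence $1-\eta$, its error exceeds that of the best linear combination by $O(m^{-1/2}\log(1/\eta))$. Their proof rests on perturbing an inverse Gram matrix. We derive the bound from two orthogonality relations and one sampling estimate. The argument gives an explicit constant, applies to every sample size, and needs no assumption on the regression function. We also examine the roles of the regularization parameter and of the conditioning of the Gram matrix.

**Keywords:** linear functional strategy, multiple kernel learning, aggregation, least squares, oracle inequality

## 1. INTRODUCTION

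Supervised learning seeks a rule for predicting an output $v\in V\subset\mathbb R$ from an input $u\in U\subset\mathbb R^d$. The data are pairs $z_i=(u_i,v_i)$, $i=1,\dots,m$, drawn independently from an unknown distribution $\rho$ with input marginal $\rho_U$. For the square loss, the best rule is the regression function $x^\dagger(u)=\mathbb E(v\mid u)$.

Let $K_1,\dots,K_p$ be Mercer kernels on $U$, with reproducing kernel Hilbert spaces $X_{K_j}$. For a parameter $\alpha>0$, Tikhonov regularization produces the minimizers $x_j\in X_{K_j}$ of

$$
\frac1m\sum_{i=1}^m\bigl(v_i-x(u_i)\bigr)^2+\alpha\|x\|_{K_j}^2. \tag{1}
$$

The linear functional strategy of Pereverzyev and Tkachenko [1] selects from $W=\operatorname{span}\{x_1,\dots,x_p\}$ the predictor $x_z=\sum_j\tilde c_jx_j$, where

$$
\tilde G\tilde c=\tilde g,\qquad \tilde G_{jl}=\frac1m\sum_{i=1}^m x_j(u_i)x_l(u_i),\qquad \tilde g_j=\frac1m\sum_{i=1}^m v_ix_j(u_i). \tag{2}
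$$

Put $K_+=K_1+\dots+K_p$. It is classical [2] that $X_{K_j}\subset X_{K_+}$, with $\|x\|_{K_+}\le\|x\|_{K_j}$. Theorem 1 of [1] assumes that $V\subset[-b,b]$, $K_j(u,u)\le c$, $x^\dagger\in X_{K_+}$, and that $\tilde G$ is invertible. It asserts that, with confidence $1-\eta$,

$$
\|x^\dagger-x_z\|_{L_2(U,\rho_U)}=\min_{x\in W}\|x^\dagger-x\|_{L_2(U,\rho_U)}+O\bigl(m^{-1/2}\log(1/\eta)\bigr), \tag{3}
$$

with an implied coefficient independent of $m$.

Two quantities are treated as constants in that coefficient. One is $\|\tilde G^{-1}\|$; see Remark 1 and formula (13) of [1]. The other is $\max_j\|x_j\|_{K_+}$, which is absorbed into formulas (8) and (9) of [1] and is bounded when $\alpha$ is fixed. Our bound displays the dependence on both.

The strategy goes back to [3, 4]. The proof in [1] quotes two concentration bounds from [5] and uses them to compare (2), entry by entry, with the system for the ideal coefficients. It then inverts the exact Gram matrix by a perturbation argument valid for large $m$, and returns from coefficients to functions through an estimate from [6]. Later versions for domain adaptation [7] and functional data [8, 9] also work through the ideal coefficients. In [8], both boundedness conditions above are assumed explicitly.

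Our proof uses neither the ideal coefficients nor the exact Gram matrix. It treats $x_z$ and the best combination as projections of the same function, the output $v$, in two nearby inner products. Testing both orthogonality relations on the difference of the projections is the classical idea behind Strang's first lemma [10]. Measuring stability by a ratio of norms is also standard in discrete least squares [11, 12]. Our contribution is to apply these ideas here and to finish the estimate in a way that needs no smallness condition.

Section 2 contains the complete proof. Section 3, on which that proof does not depend, examines what happens when either of the two quantities is unbounded. Section 4 concludes.

## 2. MAIN RESULTS

Regard all functions, including the output $v$ itself, as functions on $U\times V$. Set

$$
\langle f,g\rangle=\int fg\,d\rho,\qquad \langle f,g\rangle_m=\frac1m\sum_{i=1}^m f(z_i)g(z_i),
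$$

with seminorms $\|\cdot\|$ and $\|\cdot\|_m$. On functions of $u$ alone, $\|\cdot\|$ is the norm of $L_2(U,\rho_U)$.

Let $x_*\in W$ minimize $\|x^\dagger-x\|$. The function $v-x^\dagger$ is orthogonal to every square integrable function of $u$. This fact and (2) give, respectively,

$$
\langle v-x_*,x\rangle=0,\qquad \langle v-x_z,x\rangle_m=0\qquad\text{for all }x\in W. \tag{4}
$$

To compare the two inner products, let $H=\mathbb R\oplus X_{K_+}$, and let a pair $(t,x)\in H$ stand for the function $tv+x$. Thus $\|v\|_H=1$ and $\|x\|_H=\|x\|_{K_+}$. The value of $f\in H$ at a point $(u,v)$ is its inner product with $\phi(u,v)=(v,K_+(u,\cdot))$, and $\|\phi\|_H\le\kappa:=\sqrt{b^2+pc}$. Define

$$
\xi=\phi\otimes\phi,\qquad \Delta=\frac1m\sum_{i=1}^m\xi(z_i)-\mathbb E\xi,\qquad \varepsilon=\|\Delta\|_{HS},
$$

where $HS$ denotes the Hilbert–Schmidt norm. Since $\langle f,g\rangle_m-\langle f,g\rangle=\langle\Delta f,g\rangle_H$, all $f,g\in H$, including those that depend on the sample, satisfy

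$$
\|f\|\le\kappa\|f\|_H,\qquad \bigl|\langle f,g\rangle-\langle f,g\rangle_m\bigr|\le\varepsilon\|f\|_H\|g\|_H. \tag{5}
$$

We bound $\varepsilon$ by a standard argument (cf. [13, 14]). It uses McDiarmid's inequality [15]: if a real function $F$ of $m$ independent variables changes by at most $D$ when one variable is changed, then $F\le\mathbb EF+D\sqrt{(m/2)\log(1/\eta)}$ with probability at least $1-\eta$.

By independence, $\mathbb E\varepsilon^2\le\mathbb E\|\xi\|_{HS}^2/m\le\kappa^4/m$. Any two values of $\xi$ have norms at most $\kappa^2$ and a nonnegative inner product, so $F=\varepsilon$ admits $D=\sqrt2\,\kappa^2/m$. Hence, with confidence $1-\eta$,

$$
\varepsilon\le\kappa^2\,\frac{1+\sqrt{\log(1/\eta)}}{\sqrt m}. \tag{6}
$$

**Theorem 1.** *Let $V\subset[-b,b]$ and $K_j(u,u)\le c$ for all $u$ and $j$. Let $m\ge1$, $\alpha>0$ and $0<\eta<1$. With confidence $1-\eta$, whenever $\tilde G$ is invertible,*

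$$
0\le\|x^\dagger-x_z\|-\min_{x\in W}\|x^\dagger-x\|\le2\kappa^3\Lambda^2(1+b\Lambda)\,\frac{1+\sqrt{\log(1/\eta)}}{\sqrt m}, \tag{7}
$$

*where $\Lambda=\max_{x\in W\setminus\{0\}}\|x\|_H/\|x\|_m$ satisfies*

$$
\Lambda^2\le\|\tilde G^{-1}\|\sum_{j=1}^p\|x_j\|_{K_+}^2\le\frac{pb^2}{\alpha}\,\|\tilde G^{-1}\|. \tag{8}
$$

*Proof.* For $x=\sum_ja_jx_j$ we have $\sum_ja_j^2\le\|\tilde G^{-1}\|\,\|x\|_m^2$, so the Cauchy–Schwarz inequality gives the first bound in (8). Comparing $x_j$ with $0$ in (1) gives $\alpha\|x_j\|_{K_j}^2\le b^2$, and hence the second.

Put $r=v-x_z$ and $h=x_*-x_z$. Let $s$ be the smaller and $S$ the larger of the numbers $\|h\|_H$ and $\|r\|_H$. Note that $S\ge\|r\|_H\ge1$. By (4), $\langle r-h,h\rangle=0$ and $\langle r,h\rangle_m=0$. Therefore (5) yields

$$
\Lambda^{-2}\|h\|_H^2\le\|h\|_m^2=\langle r-h,h\rangle-\langle r-h,h\rangle_m\le2\varepsilon S\,\|h\|_H,
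$$

so $\|h\|_H/S\le2\Lambda^2\varepsilon$.

The relation $\langle r-h,h\rangle=0$ also gives $\|h\|\le\|r\|$. Applying the first bound of (5) to both $h$ and $r$, we obtain

$$
\|h\|\le\kappa s=\kappa\,\frac{\|h\|_H\|r\|_H}{S}\le2\kappa\Lambda^2\varepsilon\,\|r\|_H.
$$

Finally, $\|x_z\|_m\le\|v\|_m\le b$ by (4), so $\|r\|_H\le1+b\Lambda$. Now (7) follows from (6) and $\|x^\dagger-x_*\|\le\|x^\dagger-x_z\|\le\|x^\dagger-x_*\|+\|h\|$. □

**Remark 1.** For $\eta\le1/2$ we have $1+\sqrt{\log(1/\eta)}\le3\log(1/\eta)$, and larger $\eta$ are covered by the bound at $\eta=1/2$. So (7) and (8) give (3) under the conventions of [1], without the hypothesis $x^\dagger\in X_{K_+}$. This covers every fixed $\alpha$, and also every choice $\alpha=\alpha(m)$ for which the norms $\|x_j\|_{K_+}$ stay bounded.

## 3. ILLUSTRATIONS AND A COMPLEMENT

The proof in [1] mentions the range $\alpha\ge1/m$. The first example shows that (3) cannot hold uniformly over this range, even when $\|\tilde G^{-1}\|$ is bounded. Some dependence on $\alpha$, as in (8), is therefore unavoidable.

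**Example 1.** Let $U=\{-2,-1,0\}\cup\{1/k:k\ge1\}$. Give each negative point mass $1/3$, and spread the remaining mass over the points $1/k$ in proportion to $k^{-4/3}$. Let $v=1$ at the negative points, and let $v$ be a fair random sign elsewhere. Then $x^\dagger$ is the indicator of $\{-2,-1\}$.

Take $K_1(u,u')=x^\dagger(u)x^\dagger(u')$. Let $K_2$ vanish off the diagonal, with $K_2(u,u)=\mu(u)$, where $\mu(-2)=0$, $\mu(-1)=1$ and $\mu(u)=u^{1/6}$ for $u\ge0$. Both are Mercer kernels on the compact set $U$, and $x^\dagger\in X_{K_+}$.

Let $n(u)$ be the number of sample inputs equal to $u$, and let $\sigma(u)$ be the sum of their outputs. For $\alpha=1/m$, minimizing (1) gives

$$
x_1=\frac{n(-2)+n(-1)}{1+n(-2)+n(-1)}\,x^\dagger,\qquad x_2(u)=\frac{\mu(u)\sigma(u)}{1+\mu(u)n(u)}.
$$

The contribution of the negative points to $\tilde G$ converges to $\frac13\begin{pmatrix}2&1\\1&1\end{pmatrix}$, and the remainder is positive semidefinite. So, with probability tending to one, $\|\tilde G^{-1}\|\le8$, $x_2(-1)\ge1/2$ and $x^\dagger\in W$. On this event the minimum in (3) is zero.

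Write $f=x_z-x^\dagger=t_1x^\dagger+t_2x_2$. At the negative points, $|f|\le\sqrt3\,\|f\|$. Since $|x_2|\le1$, at the other points $|f|\le|t_2|\le2|f(-1)-f(-2)|$. Thus $\sup|f|\le7\|f\|$, and (4) gives

$$
7\|f\|\ge\langle f,x_2\rangle_m=\langle v-x^\dagger,x_2\rangle_m=\frac1m\sum_{u>0}\frac{\mu(u)\sigma(u)^2}{1+\mu(u)n(u)}\ge\frac{Q}{2m},
$$

where $Q$ is the sum of $\mu(u)$ over the points $u>0$ sampled exactly once.

Each point $1/k$ with $m^{3/4}\le k\le2m^{3/4}$ has mass of order $1/m$, so it is sampled exactly once with probability bounded away from zero. At these points $\mu$ is of order $m^{-1/8}$. Hence $\mathbb EQ\ge2\delta m^{5/8}$ for some $\delta>0$ and all large $m$. McDiarmid's inequality, with $F=-Q$ and $D=2$, now shows that with probability tending to one

$$
\|x^\dagger-x_z\|\ge\frac{\delta}{14}\,m^{-3/8}.
$$

This is incompatible with (3). □

From now on $\alpha$ is fixed. If $\tilde G$ is merely invertible, the coefficient in (3) cannot in general be independent of $\eta$.

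**Example 2.** Let $u$ be uniform on $[0,1]$, let $v$ be an independent fair sign, and take $p=1$ and $K_1(u,u')=uu'$. Then $x^\dagger=0$. Almost surely $\tilde G$ is invertible and $x_z(u)=u\sum_iv_iu_i/\sum_iu_i^2$.

With probability $(t/2)^m$, all $u_i\le t$ and all $v_i=1$, and then $\|x_z\|\ge1/(\sqrt3\,t)$. For $\eta=\frac12(t/2)^m$ and $t\to0$, this outgrows every multiple of $\log(1/\eta)$. □

Independence of $m$, which is what the printed statement in [1] asks for, does survive without any conditioning assumption. This case lies outside the proof in [1], and we include it for completeness.

Restricting the kernels to the support of $\rho_U$ almost surely just restricts the $x_j$, and it leaves $\tilde G$ and both errors in (3) unchanged. So we may assume that $U$ is this support.

**Proposition 1.** *In the setting of Theorem 1, fix $\alpha$ and let $\rho_U$ have support $U$. For each $\eta\in(0,1)$ there is $\Lambda_\eta<\infty$ such that, for every $m$,*

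$$
\mathbb P\bigl(\tilde G\text{ is invertible and }\Lambda>\Lambda_\eta\bigr)\le\eta.
$$

*Proof.* Since $\Lambda$ is finite whenever $\tilde G$ is invertible, only large $m$ matter. We apply the delta method to the exterior product $w=x_1\wedge\dots\wedge x_p\in X_{K_+}^{\otimes p}$.

Let $M=\mathbb E\xi$, and let $J_j:X_{K_j}\to H$ be the inclusion, which has norm at most one. The normal equation of (1) reads

$$
x_j=\bigl(\alpha+J_j^*(M+\Delta)J_j\bigr)^{-1}J_j^*(M+\Delta)v.
$$

Since $M\ge0$, the map $\Delta\mapsto w$ is given by a convergent power series for $\|\Delta\|_{HS}<\alpha$.

Let $C$ be the covariance operator of $\xi$, and let $Y$ be the closure of its range. Then $\Delta\in Y$ almost surely. If $w$ vanishes near the origin of $Y$, then by (6) the matrix $\tilde G$ is singular with probability tending to one, and we are done. Otherwise

$$
w=w_k(\Delta)+O\bigl(\|\Delta\|_{HS}^{k+1}\bigr)\quad\text{on }Y,
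$$

where $w_k$ is a nonzero continuous homogeneous polynomial of some degree $k\ge0$.

The central limit theorem holds for independent, identically distributed, square integrable variables in a separable Hilbert space [16, Chapter 10]. So $\sqrt m\,\Delta$ converges in law to a centered Gaussian $\gamma$ with covariance $C$, and $m^{k/2}w$ converges in law to $w_k(\gamma)$.

This limit is almost surely nonzero. For $k=0$ that is clear. For $k\ge1$, choose by density $a=Ce$ with $w_k(a)\ne0$. The variable $\tau=\langle\gamma,e\rangle_{HS}/\langle a,e\rangle_{HS}$ is a nondegenerate Gaussian, independent of $\gamma'=\gamma-\tau a$. Given $\gamma'$, the polynomial $t\mapsto w_k(\gamma'+ta)$ has leading coefficient $w_k(a)$. It thus has finitely many zeros, which $\tau$ avoids almost surely.

The inclusion $I:X_{K_+}\to L_2(U,\rho_U)$ is injective, because elements of $X_{K_+}$ are continuous. Hence $I^{\otimes p}$ is injective, and $q=\|I^{\otimes p}w\|/\|w\|$, with norms taken in the respective tensor powers, converges in law to a strictly positive variable.

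The ratio $q$ is the product of the $p$ singular values of $I|_W$, each of which is at most $\kappa$. The smallest is therefore at least $\kappa^{1-p}q$, and (5) gives

$$
\Lambda^{-2}\ge\kappa^{2-2p}q^2-\varepsilon.
$$

By (6), the right side also converges in law to a strictly positive variable. For all large $m$ it therefore exceeds a fixed positive number with probability at least $1-\eta$. □

Applying Theorem 1 and Proposition 1, each with $\eta/2$, gives (3) under invertibility alone, with a coefficient independent of $m$.

## 4. DISCUSSION

The proof of Theorem 1 uses two outside facts: the inclusion $X_{K_j}\subset X_{K_+}$ with its norm bound, and McDiarmid's inequality. Adjoining $v$ to the space replaces the two concentration bounds of [1] by one and removes the hypothesis on $x^\dagger$. The inequality $\|h\|\le\|r\|$ takes the place of the smallness condition and the perturbation of the inverse. Estimating $h$ directly makes the bound from [6] unnecessary.

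Since $\|x^\dagger-x_z\|^2=\|x^\dagger-x_*\|^2+\|h\|^2$, the proof also bounds the difference of the squared errors by the square of the right side of (7). The leading constant is thus $1$, whereas the analogous inequalities in [7, 8] are stated with $2$.

In Theorem 1, Tikhonov regularization enters only through the last inequality of (8). The bound (7) therefore holds for any sample-dependent candidates in $X_{K_+}$. These include the kernel-dependent parameters and Landweber iterates proposed for further study in [1]. We have not determined the best rate when $\alpha\to0$ and the norms $\|x_j\|_{K_+}$ grow; Example 1 shows that it can be slower than $m^{-1/2}$.

## REFERENCES

1. Pereverzyev SV, Tkachenko P. Regularization by the linear functional strategy with multiple kernels. *Front Appl Math Stat.* (2017) **3**:1.
2. Aronszajn N. Theory of reproducing kernels. *Trans Am Math Soc.* (1950) **68**:337–404.
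3. Chen J, Pereverzyev S Jr, Xu Y. Aggregation of regularized solutions from multiple observation models. *Inverse Probl.* (2015) **31**:075005.
4. Kriukova G, Panasiuk O, Pereverzyev SV, Tkachenko P. A linear functional strategy for regularized ranking. *Neural Netw.* (2016) **73**:26–35.
5. De Vito E, Rosasco L, Caponnetto A, De Giovannini U, Odone F. Learning from examples as an inverse problem. *J Mach Learn Res.* (2005) **6**:883–904.
6. Lu S, Pereverzyev SV. *Regularization Theory for Ill-Posed Problems: Selected Topics.* Berlin: De Gruyter (2013).
7. Dinu MC, Holzleitner M, Beck M, et al. Addressing parameter choice issues in unsupervised domain adaptation by aggregation. In: *International Conference on Learning Representations* (2023). arXiv:2305.01281.
8. Gizewski ER, Holzleitner M, Mayer-Suess L, Pereverzyev S Jr, Pereverzyev SV. Multiparameter regularization and aggregation in the context of polynomial functional regression. arXiv:2405.04147 (2024).
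9. Holzleitner M, Pereverzyev S Jr, Pereverzyev SV, Silmana V, Sivananthan S. Towards regularized learning from functional data with covariate shift. arXiv:2601.21019 (2026).
10. Strang G. Variational crimes in the finite element method. In: Aziz AK, editor. *The Mathematical Foundations of the Finite Element Method with Applications to Partial Differential Equations.* New York: Academic Press (1972). p. 689–710.
11. Cohen A, Davenport MA, Leviatan D. On the stability and accuracy of least squares approximations. *Found Comput Math.* (2013) **13**:819–34.
12. Hegemann N, Nouy A, Trunschke P. Sample-based almost-sure quasi-optimal approximation in reproducing kernel Hilbert spaces. arXiv:2407.06674 (2024).
13. Shawe-Taylor J, Cristianini N. Estimating the moments of a random vector with applications. In: *Proceedings of GRETSI* (2003).
14. Zwald L, Blanchard G. On the convergence of eigenspaces in kernel principal component analysis. In: *Advances in Neural Information Processing Systems 18* (2005).
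15. McDiarmid C. On the method of bounded differences. In: *Surveys in Combinatorics.* Cambridge: Cambridge University Press (1989). p. 148–88.
16. Ledoux M, Talagrand M. *Probability in Banach Spaces.* Berlin: Springer (1991).
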